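# Optimal Edge-wise Guarantees for Learning-Augmented Fractional Edge-Weighted Online Matching with Free Disposal

Claude

*Autonomous unpublished manuscript*

Edge-weighted Online Bipartite Matching (EOBM) with free disposal is the standard model of display advertising. Projecting the output of a machine learning (ML) model into a safe dual set protects the competitive ratio, but leaves open how large the set can be and how much the model can gain. We study both questions for fractional matching. The model requests a target for each edge, and the algorithm must earn the total target of every matching.

For each preset ratio $R\le 1-1/e$, we give one algorithm that meets every family of requests that any online algorithm can meet. Here a family constrains each unit of offline capacity separately and always permits the minimum target, $R$ times the weight. A round may bring several identical vertices.

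For a predicted assignment that respects the capacities, one can earn a fraction $C\ge R$ of the predicted edges and a fraction $R$ of the other edges of every matching if and only if $C\le 1+R+\ln(1-R)$. If such a prediction is known to contain at least a share $\gamma$ of an optimal matching by weight, the best competitive ratio is exactly $1+\gamma\ln\gamma$ for $\gamma\ge 1/e$, and $1-1/e$ otherwise. When all capacities are at least $c$, a deterministic integral algorithm keeps a fraction $1-1/\sqrt c$ of these guarantees.

## 1 OVERVIEW

We study EOBM with **free disposal** [6]. Each offline vertex $u\in\mathcal U$ has an integer capacity $c_u$. Round $t\in[T]$ brings $d_t\ge1$ identical online vertices and reveals their weights $w_{u,t}\ge 0$, where weight zero means that there is no edge. The usual model has $d_t=1$. A fractional algorithm irrevocably chooses amounts $y_{u,t}\ge0$ with $\sum_u y_{u,t}\le d_t$. Vertex $u$ keeps its heaviest $c_u$ units, so the reward is

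$$P=\sum_{u\in\mathcal U}\int_0^\infty \min\Big\{c_u,\sum_{t:\,w_{u,t}\ge \ell}y_{u,t}\Big\}\,d\ell .$$

We write $P^*$ for the offline optimum and fix a preset competitive ratio $R\in[0,1-1/e]$.

Split each $u$ into $c_u$ *slots* of capacity one, which inherit its weights. For each edge between a slot $j$ and the current round $t$, the ML model requests a *target* $\pi_{j,t}\ge Rw_{j,t}$. An algorithm *honors* the targets on an instance if its expected reward is at least the primal optimum in Fig. 1. Honoring the default targets $Rw_{j,t}$ is the same as being $R$-competitive. Raising a target improves the guarantee whenever that edge is optimal, whatever mistakes the model makes elsewhere.

$$\begin{array}{ll}
\max\ \sum_{j,t}\pi_{j,t}z_{j,t} & \qquad\min\ \sum_j\alpha_j+\sum_t d_t\beta_t\\[2pt]
s.t.\ \forall j,\ \sum_t z_{j,t}\le1, & \qquad s.t.\ \forall \text{ edges }(j,t),\ \alpha_j+\beta_t\ge\pi_{j,t},\\[2pt]
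\quad\ \ \forall t,\ \sum_j z_{j,t}\le d_t,\quad z\ge0. & \qquad\quad\ \ \alpha\ge0,\ \beta\ge0.
\end{array}$$

Fig. 1. Primal and Dual Problems with Targets.

The main example is a *predicted assignment* $A$. It is revealed online, names at most one offline vertex for each arrival, and respects the capacities. Following the discrete-smoothness of [1] for covering problems, we call an algorithm *$(R,C)$-smooth* if

$$\mathbb E[P]\ \ge\ C\,w(M\cap A)+R\,w(M\setminus A)\quad\text{for every feasible assignment }M. \tag{1}$$

For $C\ge R$, this implies the usual robustness $\mathbb E[P]\ge RP^*$ and consistency $\mathbb E[P]\ge Cw(A)$.

**Contribution.** For EOBM, the algorithm of [10] protects an ML policy by running an expert beside it. DULAM [13] replaces the expert with a safe dual set, but gives no bound on the gain from predictions. A robustness–consistency tradeoff for EOBM is given in [12]. As observed in [3], it does not always beat a random choice between the prediction and a robust algorithm.

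For vertex weights, the two-stage tradeoff is settled in [8]. The online tradeoff of [3] was improved in [11] to $C=1+R+\ln(1-R)$, with a dual certificate that also implies (1). That analysis does not cover edge weights, and it comes without a matching upper bound.

We propose TArget-Learning-Augmented Matching (TALAM) and prove the following.

- **A maximal safe set.** Explicit inequalities characterize the slot-by-slot families of targets that can be honored online. TALAM honors all of them without being told which family is in use (Theorems 3.1 and 3.3).
- **Exact frontiers.** We find the exact tradeoff when each slot may shortlist $k$ edges, for every $k$ (Theorem 3.4). For predicted assignments, the curve of [11] is achievable with edge weights and is optimal for (1). This gives the exact ratio as a function of prediction accuracy (Theorem 3.5).
- **Integral decisions.** Deterministic rounding keeps a fraction $1-1/\sqrt c$ of the reward when capacities are at least $c$ (Theorem 3.6).

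Our upper bounds concern edge-wise guarantees such as (1). We do not determine the frontier for robustness and consistency alone, or the integral frontier for small capacities.

We use the projection architecture of [13], the weight levels of [4], and random triangular instances in the style of [9]. Buying only what a guarantee requires goes back to the threat-based policies of [5]. For vertex weights, our default score and our reserve correspond to the non-predicted penalty and the safety curve of [11], which builds on [7]. A different universality property of water-filling, over objective functions, appears in [2].

## 2 ALGORITHM

TALAM is given in Alg. 1. Each slot stores a dual variable $\alpha$ and a non-increasing *load* $x:(0,\infty)\to[0,1]$. The value $x(\ell)$ is the amount received with weight at least $\ell$, capped at one, so the slot's reward is $\int x(\ell)\,d\ell$. We drop the indices $j,t$ when discussing one slot.

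If the slot receives an amount $q\in[0,1]$ on an edge of weight $w$, its new load and its gain are

$$x^q(\ell)=\min\{1,\ x(\ell)+q\mathbf 1[\ell\le w]\},\qquad G(q)=\int_0^\infty\big(x^q(\ell)-x(\ell)\big)\,d\ell .$$

The function $G$ is continuous, concave and non-decreasing, and $G(0)=0$. Define the *reserve*

$$\Phi(x)=\int_0^\infty p(x(\ell))\,d\ell,\qquad p(z)=(R-1+e^{z-1})^+ .$$

It is finite because $R\le1-1/e$ gives $p(0)=0$. The safe set is

$$\mathcal D=\big\{\pi\ \big|\ \pi\ge Rw;\ \ \alpha+G(q)-q\pi\ge(1-q)\Phi(x^q)\ \ \forall q\in[0,1]\big\}. \tag{2}$$

This is a closed interval, so projection simply clips the request.

For $\pi\in\mathcal D$, the slot's *score* at amount $q<1$ is

$$s(q)=\frac{\pi-\alpha-G(q)}{1-q}=\frac{G(1)-G(q)}{1-q}-\frac{\alpha+G(1)-\pi}{1-q}. \tag{3}$$

It is the price at which buying $q$ makes the edge's dual constraint tight. The case $q=1$ of (2) gives $\pi\le\alpha+G(1)$. Together with the concavity of $G$, this shows that $s$ is non-increasing. Let $s(1)$ be its limit at one, which is $-\infty$ unless $\pi=\alpha+G(1)$.

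In round $t$ we choose amounts $q_j\in[0,1]$ for the adjacent slots and a price $\beta_t\ge0$ such that

$$\begin{gathered}\textstyle\sum_j q_j\le d_t,\ \text{ with equality if }\beta_t>0;\\ s_j(q_j)\le\beta_t\ \text{ if }q_j<1;\qquad s_j(q_j)\ge\beta_t\ \text{ if }q_j>0 .\end{gathered}\tag{4}$$

Water-filling produces such a solution. Pour the arrivals continuously into the slots of highest score among those with $q_j<1$. Stop when the arrivals run out or none of these scores is positive. Then $\beta_t$ is the largest remaining score, or zero if none is positive.

---

**Algorithm 1** Target-Learning-Augmented Matching (TALAM)

**Initialization:** $\alpha_j=0$ and $x_j\equiv0$ for every slot $j$.

**for** $t=1$ to $T$ **do**

1. **Inference.** Obtain the ML request $\tilde\pi_{j,t}$ for every adjacent slot $j$.
2. **Projection.** Let $\pi_{j,t}$ be the point of $\mathcal D_{j,t}$ in (2) closest to $\tilde\pi_{j,t}$.
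3. **Matching.** Form the scores (3), solve (4), and give $q_j$ to slot $j$.
4. **Free disposal.** Replace $x_j$ by $x_j^{q_j}$.
5. **Dual update.** Add $G_j(q_j)-q_j\beta_t$ to $\alpha_j$, where $G_j(q_j)$ is the gain just obtained.

**end for**

---

## 3 ANALYSIS

We first show that the projected targets are always honored.

**Theorem 3.1.** *For arbitrary ML requests, every set $\mathcal D_{j,t}$ contains $Rw_{j,t}$, and TALAM honors the projected targets. In particular, $P\ge RP^*$.*

The proof uses the following property of one round.

**Lemma 3.2.** *Suppose a slot has target $\pi\in\mathcal D$, receives $\hat q$ at price $\beta$, and updates $\alpha$ to $\alpha'$. Then $\alpha'=\max\{\alpha,\pi-\beta\}$. Moreover, if $\Psi$ is continuous and $\alpha+G(q)-q\pi\ge(1-q)\Psi(q)$ for all $q\in[0,1]$, then $\alpha'\ge\Psi(\hat q)$.*

*Proof.* If $\hat q=0$, then (4) gives $\alpha'=\alpha=\pi-s(0)\ge\pi-\beta$.

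If $0<\hat q<1$, then $s(\hat q)=\beta$, which rearranges to $\alpha'=\pi-\beta$. If $\hat q=1$, then $s(1)\ge\beta$ forces $\pi=\alpha+G(1)$, and again $\alpha'=\pi-\beta$. In these two cases, $\pi-\beta\ge\pi-s(\hat q)\ge\pi-s(0)=\alpha$.

This proves the first claim, and shows that $\alpha'\ge\pi-s(\hat q)$ in all cases. For $q<1$,

$$\pi-s(q)=\frac{\alpha+G(q)-q\pi}{1-q}\ge\Psi(q).$$

The second claim follows, by taking a limit if $\hat q=1$. ∎

*Proof of Theorem 3.1.* For $z,q\in[0,1]$ and $z'=\min\{1,z+q\}$, we claim that

$$p(z)+(z'-z)-qR\ \ge\ (1-q)\,p(z'). \tag{5}$$

For $q\le1-z$, the left side is non-negative and is at least $(1-q)(R-1)+e^{z-1}$. So (5) follows from $(1-q)e^q\le1$. For $q=1$, it follows from $e^{z-1}\ge z$. Both sides are affine in $q$ on $[1-z,1]$, which proves the claim.

We show by induction that every slot satisfies $\alpha\ge\Phi(x)$. Initially both sides are zero. Suppose the inequality holds when an edge of weight $w$ arrives. Integrate (5) over $\ell\le w$, and use $p\ge(1-q)p$ for $\ell>w$. This gives

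$$\alpha+G(q)-qRw\ge(1-q)\Phi(x^q),$$

so $Rw\in\mathcal D$ and the projection is defined. Lemma 3.2 with $\Psi(q)=\Phi(x^q)$ completes the induction.

By Lemma 3.2, each $\alpha_j$ is non-decreasing, and the final $(\alpha,\beta)$ is feasible for the dual in Fig. 1. By (4) and the update rule, the sum of all gains is $\sum_j\alpha_j+\sum_t d_t\beta_t$. The reward $P$ is at least this sum, since merging the slots of a vertex cannot lower it. Weak duality finishes the proof. ∎

### 3.1 The safe set is maximal

The *history* of a slot is the sequence $((w_1,\pi_1),\dots,(w_m,\pi_m))$ of weights and requested targets on its edges, with $\pi_i\ge Rw_i$. A *scheme* $\mathcal H$ is a non-empty set of histories that is closed under taking prefixes and under appending $(w,Rw)$ for any $w>0$. An instance *follows* $\mathcal H$ if every slot's history belongs to $\mathcal H$. The model may use any information to choose its requests within the scheme.

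Given a history and $q\in[0,1]^m$, imagine an empty slot that receives $q_i$ on its $i$-th edge. Let $x_i$ be its load after that edge, let $G_i=\int(x_i-x_{i-1})\,d\ell$, and put $n_i=\prod_{h<i}(1-q_h)$. The history is *admissible* if

$$\sum_{i=1}^m n_i\,(G_i-q_i\pi_i)\ \ge\ n_{m+1}\Phi(x_m)\qquad\text{for all }q\in[0,1]^m. \tag{6}$$

**Theorem 3.3.** *For every scheme $\mathcal H$, the following are equivalent.*

1. *Some fractional online algorithm honors the requests on all instances that follow $\mathcal H$. It may be randomized and designed for $\mathcal H$.*
2. *Every history in $\mathcal H$ is admissible.*
3. *On all instances that follow $\mathcal H$, the projection in TALAM changes no request.*

Consider any rule that accepts targets by looking at one slot's history and always accepts the default. Theorem 3.3 says that either TALAM accepts everything this rule accepts, or no algorithm can honor the rule. It also says that achievable schemes never conflict, since one algorithm achieves their union. For fixed weights, the inequalities (6) are linear in the targets, so the admissible targets form a convex set.

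*Proof.* **3 ⇒ 1.** This is Theorem 3.1.

**2 ⇒ 3.** Fix a slot with requested history $((w_i,\pi_i))_{i\le m}$. Define functions of the load by $W_m=\Phi$ and

$$W_{i-1}(x)=\max_{q\in[0,1]}\big\{q\pi_i-G(q)+(1-q)W_i(x^q)\big\},$$

where $G$ and $x^q$ refer to load $x$ and weight $w_i$. By backward induction, each $W_i$ is Lipschitz in the $L^1$ norm, so the maxima exist. Taking $q=0$ shows that $W_i\ge\Phi$. Unrolling the recursion shows that (6) is the statement $W_0(0)\le0$.

We claim that $\alpha\ge W_{i-1}(x)$ just before the $i$-th edge. This holds for $i=1$. If it holds for $i$, then for all $q$,

$$\alpha+G(q)-q\pi_i\ge(1-q)W_i(x^q)\ge(1-q)\Phi(x^q).$$

Hence $\pi_i\in\mathcal D$, and the request is unchanged. Lemma 3.2 with $\Psi(q)=W_i(x^q)$ gives the claim for $i+1$.

**1 ⇒ 2.** Suppose that a history in $\mathcal H$ violates (6) at $q$. We first replace the right side of (6) by actual edges.

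If $\Phi(x_m)>0$, let $w^*=\sup\{\ell:p(x_m(\ell))>0\}$. Append $K^2$ edges $(w^*,Rw^*)$, each with amount $1/K$. As $K\to\infty$, their contribution to the left side of (6) tends to

$$n_{m+1}\int_0^{w^*}\Big(\int_0^{1-x_m(\ell)}e^{-v}\,dv-R\Big)d\ell=-n_{m+1}\Phi(x_m).$$

The equality uses that $x_m$ is non-increasing. Thus, whether or not $\Phi(x_m)>0$, there is a history in $\mathcal H$, whose length we again call $m$, with

$$\sum_{i=1}^m n_iG_i<\sum_{i=1}^m n_iq_i\pi_i . \tag{7}$$

By continuity, we may take all $q_i$ rational and in $(0,1)$.

Choose $N$ so that all the numbers $Nn_i$ are integers. Start with $N$ active offline vertices of capacity one. Round $i$ brings $Nn_iq_i$ online vertices, adjacent to the $Nn_i$ active vertices with weight $w_i$ and target $\pi_i$. Then a uniformly random set of $Nn_iq_i$ active vertices retires.

Every realization follows $\mathcal H$. Matching each round to the vertices that retire after it has total target $N\sum_i n_iq_i\pi_i$.

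Now take any online algorithm and a uniformly random offline vertex. Let $\tau\le m$ be the last round in which this vertex is active, and let $Y_i$ be the amount it receives in round $i$. We have $\Pr[\tau\ge i]=n_i$, and the supply of round $i$ gives $\mathbb E[Y_i\mid\tau\ge i]\le q_i$. Conditioned on $\tau\ge i$, the value of $\tau$ is independent of $Y_i$. Hence $\mathbb E[Y_i\mid\tau=h]\le q_i$ for all $h\ge i$.

Given $\tau=h$, the vertex's reward is a concave non-decreasing function of $(Y_1,\dots,Y_h)$. By Jensen's inequality, its conditional expectation is at most $G_1+\dots+G_h$. Therefore $\mathbb E[P]\le N\sum_i n_iG_i$. By (7), the algorithm fails to honor the requests on some realization. ∎

### 3.2 The exact value of predictions

Let $R\le C\le1$ and $k\ge1$. In the *shortlist scheme* $\mathcal H_k$, each slot may flag at most $k$ of its edges as they arrive. A flagged edge has target $Cw$, and every other edge has target $Rw$. Put $\delta=C-R$ and

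$$\psi(z)=\begin{cases}e^{z+\delta-1}-\delta,&0\le z\le1-\delta,\\ z,& z\ge1-\delta.\end{cases}$$

Note that $\psi(z)\ge z$.

**Theorem 3.4.** *Some fractional online algorithm honors $\mathcal H_k$ if and only if*

$$1-C\ \ge\ \max_{q\in[0,1]}(1-q)^{k-1}\,\psi\big((k-1)q\big), \tag{8}$$

*and in that case TALAM does. For $k=1$, condition (8) is $C\le1+R+\ln(1-R)$.*

For example, $k=2$ forces $C\le3/4$ even when $R=0$. The pair $(R,C)=(1/4,3/4)$ satisfies (8), so with two flags a robustness of $1/4$ costs nothing.

*Proof.* By Theorem 3.3, we need only decide when all histories in $\mathcal H_k$ are admissible.

**Necessity.** The maximum in (8) is attained at some $q$ with $z:=(k-1)q\le1$, since the expression decreases beyond that range. Put $Q=(1-q)^{k-1}$ and $L=(1-\delta-z)^+$. Consider the following history with unit weights:

- $k-1$ flagged edges, each with amount $q$;
- then $K$ unflagged edges, each with amount $L/K$;
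- then one flagged edge with amount $1$.

As $K\to\infty$, the left side of (6) tends to

$$(1-Q)(1-C)+Q(1-e^{-L})(1-R)+Qe^{-L}(1-z-L-C)=1-C-Q\psi(z).$$

Admissibility makes this non-negative, which is (8).

**Sufficiency.** We define a reserve $h_a$ for a slot with $a$ flags left:

$$Z_0(z)=e^{z-1}-\delta,\qquad Z_a(z)=\max_{r\in[0,1]}(1-r)^{a-1}\psi\big(z+(a-1)r\big)\quad(a\ge1),$$

$$h_a(z)=\big(C-1+Z_a(z)\big)^+ .$$

Thus $Z_1=\psi$ and $h_0=p$, and (8) says that $h_k(0)=0$. For $z,q\in[0,1]$ and $z'=\min\{1,z+q\}$, we claim that

$$h_a(z)+(z'-z)-qR\ge(1-q)\,h_a(z')\qquad(a\ge0), \tag{9}$$

$$h_a(z)+(z'-z)-qC\ge(1-q)\,h_{a-1}(z')\qquad(a\ge1). \tag{10}$$

The case $a=0$ is (5), so let $a\ge1$. As in (5), it suffices to check $q=1$ and $q\le1-z$. For $q=1$, both inequalities follow from $Z_a(z)\ge\psi(z)\ge z$. For $q\le1-z$, both left sides are non-negative, so it suffices to prove the inequalities without positive parts. They become

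$$Z_a(z)+q\delta\ge(1-q)Z_a(z+q), \tag{9'}$$

$$Z_a(z)\ge(1-q)Z_{a-1}(z+q). \tag{10'}$$

For (9'), note that $\ln(\psi+\delta)$ has derivative at most one. With $(1-q)e^q\le1$, this gives $(1-q)\psi(y+q)\le\psi(y)+q\delta$ for all $y\ge0$. Put $y=z+(a-1)r$, multiply by $(1-r)^{a-1}\le1$, and maximize over $r$.

For (10') with $a\ge2$, let $r$ attain the maximum in $Z_{a-1}(z+q)$, and put $\bar r=(q+(a-2)r)/(a-1)$. The AM–GM inequality gives $(1-q)(1-r)^{a-2}\le(1-\bar r)^{a-1}$. Using $\bar r$ in the definition of $Z_a(z)$ proves (10').

For (10') with $a=1$, we need $(1-q)(e^{z+q-1}-\delta)\le\psi(z)$. If $z\ge1-\delta$, the left side is at most $1-\delta\le z$. Otherwise the inequality reads

$$e^{z-1}\big(e^\delta-(1-q)e^q\big)\ge q\delta .$$

The bracket is non-negative and $e^{z-1}\ge1/e$, so it suffices to show that $e^\delta-eq\delta\ge(1-q)e^q$. There are two cases.

- If $q\le1/e$, then $e^\delta-eq\delta\ge e^\delta-\delta\ge1\ge(1-q)e^q$.
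- If $q>1/e$, put $v=-\ln q\in[1-q,1)$. The minimum of $e^\delta-eq\delta$ over all real $\delta$ is $ve^{1-v}$. This function increases on $[0,1]$, so it is at least $(1-q)e^q$.

This proves (9) and (10).

Taking $q=0$ in (10) gives $h_a\ge h_{a-1}$. In particular, $h_a(0)=0$ for $a\le k$. Fix a history in $\mathcal H_k$ and a vector $q\in[0,1]^m$. Let $a_i$ be the number of flags left after edge $i$, and put $H_i=\int h_{a_i}(x_i(\ell))\,d\ell$.

Integrate (9) or (10) over $\ell\le w_i$, and use $h_{a_{i-1}}\ge(1-q_i)h_{a_i}$ for $\ell>w_i$. We obtain

$$H_{i-1}+G_i-q_i\pi_i\ge(1-q_i)H_i .$$

Multiply by $n_i$ and sum over $i$. Since $H_0=0$ and $H_m\ge\Phi(x_m)$, this gives (6). ∎

We now return to predicted assignments in the usual model $d_t=1$, with arbitrary capacities. Say that $A$ has *accuracy at least $\gamma$* if $w(M^*\cap A)\ge\gamma P^*$ for some optimal assignment $M^*$.

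**Theorem 3.5.** *Consider fractional algorithms with a predicted assignment that respects the capacities.*

1. *For $0\le R\le1-1/e$ and $C\ge R$, an $(R,C)$-smooth algorithm exists if and only if $C\le1+R+\ln(1-R)$.*
2. *The best competitive ratio over instances of accuracy at least $\gamma$ is $1+\gamma\ln\gamma$ for $1/e\le\gamma\le1$, and $1-1/e$ for $\gamma<1/e$.*

*TALAM attains both bounds. The upper bounds hold for randomized algorithms, unit weights and any common capacity.*

Predictions therefore improve the worst-case ratio exactly when their accuracy exceeds $1/e$. In that range, the optimal preset ratio is the model's error rate, $R=1-\gamma$. If $\gamma$ is unknown, a fixed $R$ guarantees the tangent to $1+\gamma\ln\gamma$ at $\gamma=1-R$, for all accuracies at once.

*Proof.* **Achievability.** Flag the $i$-th predicted edge of $u$ on the $i$-th slot of $u$. The requests follow $\mathcal H_1$, so TALAM honors them by Theorem 3.4.

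Given $M$, put each edge of $M\cap A$ on its flagged slot. These slots are distinct, and the other edges of $M$ fit on the remaining slots. This proves (1).

For $\gamma\ge1/e$, take $R=1-\gamma$ and $C=2-\gamma+\ln\gamma$. The ratio is at least $\gamma C+(1-\gamma)R=1+\gamma\ln\gamma$. For $\gamma<1/e$, take $R=C=1-1/e$.

**Upper bounds.** Fix $\gamma\in[1/e,1]$. Take $N$ active offline vertices of capacity $c$, and put $m=\lceil\gamma N\rceil$. All edges have weight one.

For $i=N,N-1,\dots,m+1$, present $c$ online vertices adjacent to the $i$ active vertices, and then retire one active vertex uniformly at random. The prediction does not assign these arrivals. Finally, present $c$ private neighbors for each of the $m$ survivors, and predict them correctly. Then $P^*=cN$, and the accuracy is at least $m/N\ge\gamma$.

When $i$ vertices are active, each survives with probability $m/i$, independently of the decisions so far. So this phase gives at most $c(1-m/i)$ in expectation to vertices that eventually retire. The survivors earn at most $cm$ in total. Hence

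$$\mathbb E[P]\le cm+\sum_{i=m+1}^N c\Big(1-\frac mi\Big)=cN\big(1+\gamma\ln\gamma+o(1)\big).$$

This proves part 2, where for $\gamma<1/e$ we use the instances built for accuracy $1/e$. On the same instances, (1) requires $\gamma C+(1-\gamma)R\le1+\gamma\ln\gamma$. Setting $\gamma=1-R$ proves part 1. ∎

### 3.3 Integral decisions

**Theorem 3.6.** *Suppose $c_u\ge c$ for all $u$. The output of TALAM can be rounded online and deterministically to an integral assignment that earns at least $1-1/\sqrt c$ times the fractional reward.*

Integral algorithms are special fractional ones. So the bounds of Theorem 3.5 are also tight for deterministic integral algorithms as $c\to\infty$.

*Proof.* We use the method of conditional expectations. Process the $d_t$ vertices of a round one at a time, each with the fractional allocation $y_u=y_{u,t}/d_t$.

Let $X_u(\ell)$ be the fractional amount of weight at least $\ell$ given to $u$ so far, capped at $c_u$. The current vertex raises it by some $\xi_u(\ell)\in[0,y_u]$, which is zero for $\ell>w_{u,t}$.

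Keep counters $S_u(\ell)$, initially zero. If the vertex is assigned to $u$, where $y_u>0$, add $\xi_u(\ell)/y_u\le1$ to $S_u(\ell)$ for every $\ell$. Thus $S_u(\ell)$ never exceeds the number of vertices of weight at least $\ell$ assigned to $u$. Define

$$\Gamma=\sum_u\int_0^\infty\Big(S_u-\frac{(S_u-X_u)^2+S_u}{2\sqrt c}-\Big(1-\frac1{\sqrt c}\Big)X_u\Big)d\ell .$$

Suppose the vertex were assigned to $u$ with probability $y_u$, and left unassigned with the remaining probability. The increment of $S_u(\ell)$ would have mean $\xi_u(\ell)$ and variance at most $\xi_u(\ell)$. So $(S_u-X_u)^2$ would grow by at most $\xi_u(\ell)$ in expectation, and the expected change of $\Gamma$ would be non-negative. We choose the outcome that maximizes $\Gamma$, which keeps $\Gamma\ge0$.

If $S_u>c_u$, then

$$(S_u-X_u)^2+S_u\ge(S_u-c_u)^2+c\ge2\sqrt c\,(S_u-c_u).$$

Hence $\min\{c_u,S_u\}\ge S_u-\big((S_u-X_u)^2+S_u\big)/(2\sqrt c)$ in all cases. The integral reward is therefore at least

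$$\sum_u\int_0^\infty\min\{c_u,S_u\}\,d\ell\ \ge\ \Gamma+\Big(1-\frac1{\sqrt c}\Big)\sum_u\int_0^\infty X_u\,d\ell .$$

The last sum is the fractional reward. ∎
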